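\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ec}{\mathcal{E}}

\title{The Sample Complexity of Testing the Core\\ in One-Sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{Tai} characterizes when a fully observed house-swapping economy with $A$ agent types and $H$ object types is consistent with the core. I ask how many randomly sampled agents are needed, in the worst case, to tell such an economy from one that is blocked under every preference profile unless a fraction $\eps$ of its agents is barred from coalitions. Without transfers, for fixed $A\ge2$ and $\eps\le1/(4A)$, the answer is $\Theta(H^{1-1/A}/\eps)$. For fixed small $\eps$ it is $H^{1-\Theta(1/\log A)}$ up to constant factors, uniformly over $2\le A\le H/2$. With transfers and small $\eps$ it is $\Theta(H/\eps)$, even with one agent type and payments of at most one unit. The lower bounds hold for all statistical tests. The upper bounds come from tests that never reject a rationalizable economy.
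\end{abstract}

\section{Introduction}

This paper asks how much of a market must be observed in order to test whether it is in the core. The market is the exchange economy of \citet{SS}, with agents and objects grouped into types. \citet{Tai} shows that the core has testable content in this setting, although preferences are unobserved. Without transfers, agents of one type who are linked by a chain of trades must receive the same object. With transfers, one price vector must explain all payments.

Both conditions are stated for a census of the market, and Tai proposes statistical tests as a next step. Suppose, then, that an analyst has only a random survey of households. A survey breaks most chains of trades, so it may contain no violation. One might hope to do better by using the frequencies of the fragments that it does contain. I prove lower bounds on what any such method can achieve, together with corresponding upper bounds.

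The null hypothesis is that the economy is rationalizable. The alternative is that, whatever the preferences, at least a fraction $\eps$ of the agents must be barred from coalitions before blocking stops. Let there be $A$ agent types, $H$ object types, and any number of agents.

Without transfers, the required sample size is governed by
\begin{equation}\label{eq:kappa}
\kappa=\frac{\ln(1+\eps A)}{\eps}.
\end{equation}
For small $\eps$ and $2\le A\le H/2$, it is $H^{1-\Theta(1/\kappa)}$, up to factors depending only on $\eps$. When $\eps\le 1/(4A)$, the exponent is exactly $1-1/A$. When $\eps$ is small but fixed, a sample of size $o(H)$ suffices if and only if $A=H^{o(1)}$. So the assumption of few preference types, which makes the core falsifiable, also determines how much data it takes to falsify it.

With transfers, having few types does not help. For small $\eps$ the required sample size is $\Theta(H/\eps)$ for every $A\ge1$. The lower bound needs only identical preferences, bilateral swaps, and payments of zero or one. The same construction shows that a survey of $99\%$ of all agents can have asymptotically no power against economies at a small but fixed distance from rationalizability. This also happens without transfers when there are many types.

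The paper belongs to the literature on revealed preference in aggregate matchings, which begins with \citet{ELSY}. \citet{DS} compute how many matches must be removed to rationalize a two-sided market. In Tai's model without transfers, \citet{SLCS} characterize Pareto efficiency with individual rationality, and show that rationalizability by the weak core is NP-complete. These characterizations take the whole allocation as input, and I know of no earlier sample size bounds for testing them. In consumer theory, \citet{Bronars} studies the power of revealed preference tests, and \citet{ZR} study the number of observations needed to learn demand.

The formulation comes from property testing \citep{GGR}. The closest technical work is \citet{Fei}, who tests properties of a graph on $n$ vertices from random edges. At a small fixed distance, excluding a fixed tree with $t$ edges takes $\Theta(n^{1-1/t})$ samples, and bipartiteness takes $\Theta(n)$; the latter lower bound is due to \citet{GR}. The exponent $1-1/A$ has the same form as the first of these, although here the obstructions involve types and the hard instances must clear the market. The rate \eqref{eq:kappa} describes a further effect: at a fixed distance, the size of the obstructions that matter falls from $A$ to order $\log A$. Bipartiteness is an analogue modulo two of the existence of prices. Modulo two, uniformly random prices make the payments on any forest uniformly random. Real prices with bounded payments cannot be hidden in this way, and I use a different construction. Other borrowed tools are credited where they appear.

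\section{Model}

I recall Tai's two models, and then define the testing problem.

\subsection{Without transfers}

There are agent types $1,\dots,A$, object types $1,\dots,H$, and $N$ agents. I call object types simply \emph{objects}. Agent $a$ has a type $i_a$, is endowed with a copy of object $e_a$, and receives a copy of object $x_a$. The triple $(i_a,e_a,x_a)$ is the agent's \emph{record}. In an \emph{NT-economy}, each object is received by as many agents as are endowed with it. Some types or objects may be absent.

A profile gives each type a strict ranking of the objects. A coalition \emph{blocks} if it can redistribute its own endowments so that no member is worse off than under $x$ and some member is better off. The economy is \emph{rationalizable} if some profile admits no blocking coalition.

\subsection{With transfers}

In a \emph{T-economy}, a record also lists initial and final money holdings $\omega_a,m_a>0$, where $\sum_a m_a\le\sum_a\omega_a$. Agent $a$ \emph{pays} $\omega_a-m_a$. A profile gives each type $i$ a utility function $v_i(h)+m$. A coalition blocks if it can redistribute its own objects and money so that every member is strictly better off. Rationalizability is defined as before.

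\subsection{Surveys and tests}

\begin{defn}
The \textbf{distance} $\delta(\Ec)$ of an economy $\Ec$ is the least value of $|D|/N$ over sets $D$ of agents such that, for some profile, every blocking coalition meets $D$. I say that the agents in $D$ are \textbf{barred}.
\end{defn}

Thus $\delta(\Ec)=0$ exactly when $\Ec$ is rationalizable. A \emph{survey of size $s$} is a uniformly random set of $\min\{s,N\}$ agents. A \emph{test} sees $N$ and the multiset of surveyed records, and then accepts or rejects, possibly at random.

\begin{defn}
The \textbf{sample complexity} $s_{NT}(A,H,\eps)$ is the least survey size for which some test rejects every rationalizable NT-economy with probability at most $1/3$, and every NT-economy with $\delta\ge\eps$ with probability at least $2/3$. The number $s_T(A,H,\eps)$ is defined in the same way for T-economies.
\end{defn}

\subsection{Discussion}

The distance is in the spirit of \citet{HM}. It is the smallest share of the population that would have to be inattentive to opportunities for trade. One could instead count the agents who are treated differently from others of their type in their part of the market. That count cannot be estimated from a small survey, because a single swap can join two very large rationalizable markets.

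The test must work for every $N$ and every distribution of supply across objects. The error probabilities $1/3$ are a convention. The tests below never reject a true null, so repetition raises their power. The lower bounds come from bounds on the difference between power and size.

\subsection{Graphs}

The \emph{trade graph} has the objects as vertices and an arc $e_a\to x_a$ for each agent $a$. Paths and connectedness ignore direction unless I say otherwise. Every vertex has equal indegree and outdegree, so every component is strongly connected. Tai uses the graph whose vertices are the agents, with an arc $a\to b$ when $x_a=e_b$. Its strongly connected components are the arc sets of the components of the trade graph. His results therefore read as follows.

\begin{thm*}[\citealp{Tai}, Theorems 1 and 2]
An NT-economy is rationalizable if and only if it satisfies \emph{equal treatment}: agents of the same type in the same component receive the same object. A T-economy is rationalizable if and only if some $p\in\mathbb{R}^H$ satisfies, for all agents $a$,
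\begin{equation}\label{eq:P}
p(x_a)-p(e_a)=\omega_a-m_a .
\end{equation}
\end{thm*}

A \emph{swap} between objects $h$ and $h'$ is a pair of agents with arcs $h\to h'$ and $h'\to h$. A \emph{non-trader} has $x_a=e_a$ and pays nothing. All lower bounds below use only swaps and non-traders.

\section{Sample complexity}

\subsection{Without transfers}

I first describe the samples that refute the core with certainty.

\begin{defn}
A set $W$ of agents whose arcs form a connected graph is a \textbf{witness} if either
\begin{enumerate}
\item[(W1)] two agents in $W$ have the same type and receive different objects; or
\item[(W2)] the number of types in $W$, plus the number of objects that are endowments in $W$ but are not received in $W$, exceeds $A$.
\end{enumerate}
The \textbf{witness test} rejects when the survey contains a witness.
\end{defn}

A rationalizable economy has no witness. For (W1) this is equal treatment. For (W2), each of the unreceived objects is received by someone in the same component. By equal treatment, the types of these recipients differ from each other and from the types in $W$. Note also that a connected set involving more than $A$ objects is always a witness: if (W1) fails, it has at least as many types as received objects.

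\begin{example}\label{ex:hex}
Take three types and six objects $h_1,h_2,h_3,h_1',h_2',h_3'$. Anyone who receives $h_i$ or $h_i'$ has type $i$. Consider two economies with six swaps each:
\[
\begin{array}{lcccccc}
\text{two triangles:} & h_1h_2 & h_2h_3 & h_3h_1 & h_1'h_2' & h_2'h_3' & h_3'h_1'\\
\text{one hexagon:} & h_1h_2 & h_2h_3 & h_3h_1' & h_1'h_2' & h_2'h_3' & h_3'h_1
\end{array}
\]
The first is rationalizable and the second is not. Now, for each $i$, exchange the names $h_i$ and $h_i'$ with probability $1/2$. The records of any two agents then have the same joint distribution in both economies.
\end{example}

The first main result follows. Recall $\kappa$ from \eqref{eq:kappa}. By concavity, $\ln(1+A)\le\kappa\le A$ for $0<\eps\le1$.

\begin{thm}\label{thm:NT}
There is an absolute constant $C$ such that the following hold for all $A,H\ge2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $A\le H/2$ and $\eps\le 1/(4A)$, then
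\[
\frac{H^{1-1/A}}{160A\eps}\le s_{NT}(A,H,\eps)\le \frac{CA^2H^{1-1/A}}{\eps}.
\]
\item[(b)] If $A\le H/2$ and $\eps\le1/160$, then
\[
\frac{1}{40}\,H^{1-320/\kappa}\le s_{NT}(A,H,\eps)\le \frac{C\ln(1/\eps)}{\eps}\,H^{1-1/(268\kappa)}.
\]
\item[(c)] If $A\ge H/2$ and $\eps\le1/4$, then
\[
\frac{\sqrt{AH}}{120\eps}\le s_{NT}(A,H,\eps)\le\frac{C\sqrt{AH}}{\eps}.
\]
\end{enumerate}
The witness test achieves all three upper bounds.
\end{thm}
\begin{proof}
See Appendix \ref{app:NT}.
\end{proof}

\begin{proof}[Proof sketch of Theorem \ref{thm:NT}]
The lower bounds in (a) and (b) extend Example \ref{ex:hex}. Start from a graph $G$ on the types, and make many independent markets with two objects per type. Under the null, each market is two separate copies of $G$. Under the alternative, the copies are interlaced. A survey learns nothing until it touches every edge of some cycle of $G$ within one market. Part (a) takes $G$ to be a cycle of length $A$. In part (b), $G$ needs enough cycles to keep the distance above $\eps$, and this is possible with all cycles of length $\Omega(\kappa)$.

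For the upper bound in (a), market clearing forces a witness of at most $A$ agents, and a birthday argument finds one. For (b), consider first a sample of size linear in $H$. If it has no witness of size $O(\kappa)$, then after discarding a few records its balls of radius $O(\kappa)$ hold at most $A$ objects. It can therefore be cut into pieces of small diameter at little cost. The cut is also cheap in the population, so equal treatment must often fail inside the pieces, and a few more observations give a small witness. Repeating this gives so many disjoint small witnesses that one survives in a much smaller subsample. Part (c) is a birthday argument for pairs of agents.
\end{proof}

\subsection{Discussion and related results}

Theorem \ref{thm:NT} says how finely agents can be classified before a sublinear sample stops being enough.

\begin{cor}
Fix $0<\eps\le1/160$, and let $H\to\infty$ with $2\le A\le H/2$. Then $s_{NT}(A,H,\eps)=o(H)$ if and only if $\ln A/\ln H\to0$.
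\end{cor}
\begin{proof}
By part (b), $s_{NT}/H\to0$ if and only if $(\ln H)/\kappa\to\infty$. Also $\ln(1+A)\le\kappa\le\eps^{-1}\ln(1+A)$.
\end{proof}

The dependence on $H$ comes from sampling agents at random. Suppose that the analyst can also request all records involving a named object. Starting from a random agent and following trades, $A$ requests reveal either the agent's whole component or a connected set with more than $A$ objects. If $\delta\ge\eps$, at least $\eps N$ agents lie in components that violate equal treatment. So $\lceil2/\eps\rceil$ starting agents give a witness with probability above $2/3$, whatever $H$ is.

\subsection{With transfers}

The \emph{price test} rejects when the equations \eqref{eq:P} of the surveyed agents have no common solution. It ignores types, and it ignores how often each record occurs. Nevertheless no test improves on it by more than a constant factor.

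\begin{thm}\label{thm:T}
There are absolute constants $c>0$ and $H_0$ such that, for all $A\ge1$, $H\ge H_0$ and $0<\eps\le1/400$,
\[
cH/\eps\le s_T(A,H,\eps)\le\lceil 3H/\eps\rceil .
\]
The price test achieves the upper bound. The lower bound holds even if all agents have one type, all trades are swaps, and all payments lie in $\{-1,0,1\}$.
\end{thm}
\begin{proof}
See Appendix \ref{app:T}.
\end{proof}

\begin{proof}[Proof sketch of Theorem \ref{thm:T}]
The upper bound is a dimension count. For the lower bound, put payments on a graph $G$ with no short cycles so that no prices come close to explaining them. Make a copy of each vertex at each of $O(\log H)$ price levels, and let an agent who pays one unit move up one level. This economy is rationalizable. Now reconnect the middle third of the levels so that each becomes a separate copy of $G$. The result is far from rationalizable. One economy can be turned into the other by reconnecting two swaps at a time. Unless the survey traces out a long path in $G$, each step amounts to renaming some objects and exchanging some agents, and so cannot be detected.
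\end{proof}

Lengthening the paths in $G$ defeats any fixed sampling rate below one.

\begin{cor}\label{cor:99}
For every $\bar q<1$ there is $\eps>0$ such that the following holds for all large $H$, both with transfers and $A=1$, and without transfers and $A=\lfloor H/2\rfloor$. There are random economies $\Ec_0$ and $\Ec_1$, with the same number $N\in[H,3H]$ of agents, such that $\Ec_0$ is always rationalizable and $\delta(\Ec_1)\ge\eps$ always. For every test using a survey of size at most $\bar qN$, the probabilities of rejecting $\Ec_0$ and $\Ec_1$ differ by $O(1/H)$.
\end{cor}
\begin{proof}
See Appendix \ref{app:T}.
\end{proof}

\section{Conclusion}

Tai's conditions can be turned into statistical tests, and the results here limit how small a random sample any such test can use. Without transfers, few types allow a polynomial saving relative to the number of objects. With transfers, there is no such saving in the worst case.

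Two questions remain open. Theorem \ref{thm:NT}(b) determines the saving in the exponent only up to an absolute constant factor, which I have not tried to optimize. Also, I test $\delta=0$ against $\delta\ge\eps$. Estimating $\delta$ itself may require more data.

\appendix

\section{Results on sampling and graphs}

Throughout, $C$ denotes an absolute constant that may change from line to line. I use two Chernoff bounds for a binomial variable $Y$. If its mean is at least $\mu$, then $\Pr(Y\le\mu/2)\le\exp(-\mu/8)$. If its mean is at most $\mu$, then $\Pr(Y\ge2\mu)\le\exp(-\mu/3)$.

\subsection{Sampling}

For lower bounds I use the \emph{$q$-sample}, the multiset of records obtained by including each agent independently with probability $q$.

\begin{lem}\label{lem:bern}
Let $\Ec_0,\Ec_1$ be random economies with $N$ agents each. Let $s\le N$ and $q=s/N$. If the laws of their $q$-samples are within total variation distance $\Delta$, then the rejection probabilities of any test with survey size $s$ differ by at most $2\Delta$.
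\end{lem}
\begin{proof}
Given a $q$-sample, accept if it has fewer than $s$ records. Otherwise run the test on $s$ of them chosen at random. This multiplies both rejection probabilities by $\Pr(\mathrm{Bin}(N,q)\ge s)$. That factor is at least $1/2$, because an integer mean of a binomial distribution is a median \citep{KB}.
\end{proof}

For upper bounds I use \emph{draws}, which are independent and uniformly random agents. The agents in $s$ draws can be completed to a survey of size $s$. Both of my tests continue to reject when records are added, so it is enough to analyze draws.

I also use \emph{thinning}. Make $s$ draws and keep each independently with probability $q$. Suppose that, with probability $\pi$, the kept draws have some property that is preserved by adding draws. Given their number, the kept draws are independent and uniform. By Markov's inequality, $s'$ draws then have the property with probability at least $\pi-qs/s'$.

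The next lemma is the birthday lemma of \citet[Lemma 2.2]{CFP}, without their factor $k^2$. I include a short proof.

\begin{lem}\label{lem:birthday}
Consider at most $M$ disjoint classes of agents, and a family of \emph{bad} sets, each consisting of between $1$ and $k$ classes. Suppose that every collection of classes that meets all bad sets contains at least $\eta N$ agents, where $0<\eta\le1$. Then $CM^{1-1/k}/\eta$ draws include a member of each class of some bad set with probability at least $0.95$.
\end{lem}
\begin{proof}
Make $s=\lceil80M/\eta\rceil$ draws. Except with probability $2^M\exp(-10M)<0.01$, every collection that meets all bad sets receives at least $40M$ draws. Suppose that this happens. As long as possible, set aside one unused draw from each class of some bad set. At the end, the classes with no unused draw meet all bad sets. So at least $40M$ draws have been set aside, in at least $40M/k$ disjoint lots.

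Thin with $q=\min\{1,(k/M)^{1/k}\}\le2M^{-1/k}$. Some lot survives whole with probability at least $1-\exp(-40)$. Hence $\lceil100qs\rceil$ draws suffice.
\end{proof}

Suppose that some of the agents are divided into groups. In each group, designate an object that is received most often. Call the members who receive another object \emph{dissenters}.

\begin{lem}\label{lem:collision}
If there are at most $M$ groups and at least $\eta N>0$ dissenters, then with probability at least $0.95$, $C\sqrt M/\eta$ draws include two members of one group who receive different objects.
\end{lem}
\begin{proof}
Split each group that has dissenters into two classes. Do this one object at a time, adding all recipients of the object to the currently smaller class. The final sizes differ by at most the number of non-dissenters. So each class is at least half as large as the group's set of dissenters. Apply Lemma \ref{lem:birthday} with these pairs of classes as the bad sets.
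\end{proof}

\subsection{Partitions}

An agent \emph{crosses} a partition of the objects if $e_a$ and $x_a$ lie in different cells.

\begin{lem}\label{lem:partition}
Fix an NT-economy and a partition of the objects. Group the non-crossing agents by type and cell. Then $\delta N$ is at most the number of crossing agents plus the number of dissenters.
\end{lem}
\begin{proof}
This is Tai's construction of preferences. Number the cells, and let $p(h)$ be the number of the cell of $h$. Let each type rank higher cells above lower ones, and rank its designated object, if any, first within each cell. Bar the crossing agents and the dissenters. Any other agent $a$ has $p(x_a)=p(e_a)$, and prefers $h$ to $x_a$ only if $p(h)>p(e_a)$. A blocking coalition of such agents would increase the sum of $p$ over its objects, which is impossible.
\end{proof}

The next lemma uses the random partition of \citet{CKR}, analyzed as in \citet{FRT}.

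\begin{lem}\label{lem:ckr}
Let $R\ge1$ be an integer, and let $X$ be a multigraph in which every ball of radius $2R$ has at most $A$ vertices. The vertices can be partitioned so that any two in one cell are within distance $4R$ in $X$, and at most a fraction $R^{-1}\ln\max\{1,A/R\}$ of the edges cross.
\end{lem}
\begin{proof}
Choose $r$ uniformly from $\{R,\dots,2R-1\}$ and order the vertices at random. Assign each vertex to the first vertex within distance $r$ of it. The resulting cells satisfy the distance bound.

Fix an edge $uv$, and let $b_j$ be the number of vertices within distance $j$ of $\{u,v\}$. The edge crosses only if the first vertex within distance $r$ of $\{u,v\}$ is at distance exactly $r$. Given $r$, this has probability $1-b_{r-1}/b_r\le\ln(b_r/b_{r-1})$. Averaging over $r$ gives at most $R^{-1}\ln(b_{2R-1}/b_{R-1})$. Here $b_{2R-1}\le A$. If $b_{2R-1}>b_{R-1}$, then each distance $0,\dots,R-1$ occurs, so $b_{R-1}\ge R$. The expected fraction of crossing edges thus satisfies the bound.
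\end{proof}

\subsection{Signed graphs}

A \emph{signed graph} here is a loopless multigraph $G=(V,E)$, with all degrees $2$ or $3$, and a map $\sigma:E\to\{0,1\}$. So $|V|\le|E|\le3|V|/2$. Each edge is given an arbitrary orientation for reference. A cycle is \emph{odd} if its signs have an odd sum. The \emph{frustration} $f$ is the least number of edges whose removal leaves no odd cycle. The \emph{girth} is the length of a shortest cycle, and is $2$ if there are parallel edges.

Let $t_r$ be the maximum, over starting vertices, of the number of walks of length $r$ that repeat no edge. Always $t_r\le\frac32\cdot2^r$. The next construction begins with a greedy argument in the style of \citet{ES}.

\begin{lem}\label{lem:graph}
For all integers $n\ge8$ and $\ell\ge1$ there is a signed graph $G(n,\ell)$ with
\[
\tfrac54n\ell\le|E|\le\tfrac32n\ell,\qquad
\text{girth}\ge\ell\lfloor\log_2n\rfloor,\qquad
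f\ge\frac{|E|}{40\ell},\qquad t_r\le6\cdot2^{r/\ell}.
\]
\end{lem}
\begin{proof}
Let $g=\lfloor\log_2n\rfloor\ge3$. Start with a cycle on $n$ vertices. As long as possible, join two vertices of degree $2$ that are at distance at least $g-1$. The girth stays at least $g$. At the end, any remaining vertices of degree $2$ are within distance $g-2$ of one of them, so there are fewer than $2^{g-1}\le n/2$. The number $n_1$ of edges therefore lies in $[5n/4,3n/2]$.

If removing some edges leaves no odd cycle, then on the other edges $\sigma_{uv}=\tau_u+\tau_v \pmod 2$ for some $\tau\in\{0,1\}^n$. The binary entropy of $1/40$ is below $0.17$. So at most $2^n2^{0.17n_1}<2^{n_1}$ signings have frustration at most $n_1/40$. Choose another signing.

Finally, replace each edge by a path of $\ell$ edges, one with the old sign and the rest with sign $0$. This multiplies the girth by $\ell$ and preserves the frustration. A walk that repeats no edge has at most three first steps. After that it has two choices at no more than $r/\ell+1$ steps, and at most one choice at the others.
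\end{proof}

\section{Proof of Theorem \ref{thm:NT}}\label{app:NT}

\subsection{Lower bounds}

Write $\theta=1-(1-q)^4\le4q$ for the probability that a $q$-sample includes at least one of four given agents. Random double covers are a standard device for testing lower bounds; see, for example, \citet{AKKR}.

\begin{prop}\label{prop:NT}
Let $G$ be a signed graph with $|V|\le\min\{A,H/2\}$ and girth at least $g$. Let $B=\lfloor H/(2|V|)\rfloor$ and $N\ge4|E|B$. There are random NT-economies $\Ec_0,\Ec_1$ with $N$ agents such that $\Ec_0$ is rationalizable, $\delta(\Ec_1)\ge fB/N$, and for every $q$ their $q$-samples are within total variation distance $\frac12Ht_g\theta^g$.
\end{prop}
\begin{proof}
Identify $V$ with a set of types. Sums of signs are taken modulo $2$. For $\rho\in\{0,1\}^E$, define a \emph{unit} on the objects $V\times\{0,1\}$. For each edge $\alpha=(u,v)$ and each $j\in\{0,1\}$, it has a swap between $(u,j)$ and $(v,j+\rho_\alpha)$. An agent's type is the first coordinate of the object received. Each edge thus carries four agents.

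Both economies have $B$ units on disjoint sets of objects. For each unit, draw an independent uniform $\tau\in\{0,1\}^V$. Use $\rho_\alpha=\tau_u+\tau_v$ in $\Ec_0$ and $\rho_\alpha=\sigma_\alpha+\tau_u+\tau_v$ in $\Ec_1$. The remaining agents are non-traders of a fixed type $w$ who hold the object $(w,0)$ of the first unit.

In $\Ec_0$, split each unit into the two cells $\{(v,\tau_v+j):v\in V\}$, for $j=0,1$. No agent crosses or dissents, so $\Ec_0$ is rationalizable by Lemma \ref{lem:partition}.

In $\Ec_1$, the signings $\rho$ and $\sigma$ have the same odd cycles. If fewer than $f$ agents of a unit are barred, some odd cycle carries no barred agent. The swaps over that cycle form a single cycle of twice the length. They are an economy on their own, in which some type $v$ receives both $(v,0)$ and $(v,1)$. By Tai's theorem, they contain a blocking coalition under every profile. Hence $\delta(\Ec_1)\ge fB/N$.

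Index the traders by unit, edge, $j$ and direction, and sample the same agents in both economies. Call an edge of a unit \emph{touched} if one of its four agents is sampled. The records depend only on the values of $\rho$ on touched edges. If these edges form a forest in every unit, the values are independent and uniform in both economies. Otherwise, some unit has a walk along $g$ distinct touched edges. That has probability at most $B|V|t_g\theta^g\le\frac12Ht_g\theta^g$.
\end{proof}

Let $G$ be as in the proposition, with girth $g\ge2$, and suppose that $\phi:=f/(4|E|)\ge\eps$. Take $N=\lfloor fB/\eps\rfloor\ge4|E|B$, so that $\delta(\Ec_1)\ge\eps$. Since $4|E|B\ge4|V|B\ge H$, we have $N\ge\phi H/(2\eps)$. By Lemma \ref{lem:bern}, a successful test with $s\le N$ needs
\[
\tfrac13\le Ht_g\theta^g\le\tfrac32H(8s/N)^g .
\]
So $s\ge NH^{-1/g}/20$, which is also true when $s>N$. Therefore
\begin{equation}\label{eq:lb}
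s_{NT}(A,H,\eps)\ge\frac{\phi}{40\eps}H^{1-1/g}.
\end{equation}

\begin{proof}[Proof of the lower bound in (a)]
Let $G$ be a cycle of length $A$ with exactly one edge of sign $1$. Then $g=A$ and $\phi=1/(4A)$. Apply \eqref{eq:lb}.
\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Let $\ell=\lfloor1/(160\eps)\rfloor\ge1/(320\eps)$. If $A<16\ell$, then $\eps\le1/(4A)$, and the bound follows from (a) because $\kappa\le A$.

Otherwise take $G(n,\ell)$ with $n=\lfloor A/(2\ell)\rfloor\ge8$. It has at most $A$ vertices, and $\phi\ge1/(160\ell)\ge\eps$. Also $n\ge A/(4\ell)\ge40\eps A$, so $n/2\ge\max\{4,20\eps A\}\ge1+\eps A$. The girth is thus at least $\ell\log_2(n/2)\ge\kappa/320$. Apply \eqref{eq:lb}.
\end{proof}

\begin{proof}[Proof of the lower bound in (c)]
Form $\lfloor A/2\rfloor$ disjoint pairs of types and $\lfloor H/2\rfloor$ disjoint pairs of objects, each list beginning with $\{1,2\}$. There are $B\ge AH/9$ combinations of a pair of types with a pair of objects. For each combination, make two swaps of those objects between those types. A fair coin decides which type receives which object in the first swap. The second swap agrees with the first in $\Ec_0$ and is its reverse in $\Ec_1$.

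In the first combination, fix the coin so that type $1$ receives object $1$ in the first swap. Add non-traders of type $1$ holding object $1$ until $N=\lfloor B/\eps\rfloor\ge4B$. Then $\Ec_0$ satisfies equal treatment. In $\Ec_1$, the four agents of each combination form a non-rationalizable economy, so $\delta(\Ec_1)\ge\eps$.

Given the sampled agents, the records have the same law unless both swaps of some combination are touched, or the second swap of the first combination is touched. This has probability at most $4Bq^2+2q$, which is below $1/6$ for $q\le1/(20\sqrt B)$. By Lemma \ref{lem:bern}, $s_{NT}\ge N/(20\sqrt B)\ge\sqrt{AH}/(120\eps)$.
\end{proof}

\subsection{Upper bounds}

The witness test never rejects a rationalizable economy. It remains to find a witness when $\delta\ge\eps$.

\begin{lem}\label{lem:small}
Let $A\ge2$. In any NT-economy, a set $D$ that meets every witness of at most $A$ agents has $|D|\ge\delta N/A$.
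\end{lem}
\begin{proof}
I first show that a non-rationalizable economy has a witness of at most $A$ agents. Take agents $a,b$ of one type in one component, with $x_a\ne x_b$.

If the component has more than $A$ objects, a subtree with $A$ arcs is a witness. If it has fewer than $A$ objects, take $a$, $b$, and a path of at most $A-2$ arcs between $x_a$ and $x_b$.

If it has exactly $A$ objects, strong connectivity gives a spanning tree $T$ directed away from $x_a$. The $A$ agents of $T\cup\{a\}$ receive distinct objects. So either they satisfy (W1), or they have distinct types. In the second case, $T\cup\{b\}$ contains all $A$ types, and $x_a$ is an endowment that none of its members receives. It therefore satisfies (W2).

Now take any economy, and partition its arcs into directed cycles that repeat no object. In a cycle longer than $A$, any $A$ consecutive agents involve $A+1$ objects and so include a member of $D$. Hence $D$ contains at least a fraction $1/A$ of every cycle that it meets, whether long or short. Bar all agents on these cycles; there are at most $A|D|$. The others form an economy with no witness of at most $A$ agents, which is rationalizable.
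\end{proof}

\begin{proof}[Proof of the upper bound in (a)]
Group the agents by type and endowment, and let $\eta=\eps/(2A)$. There are at most $AH$ groups. If there are at least $\eta N$ dissenters, Lemma \ref{lem:collision} gives a two-agent witness in $C\sqrt{AH}/\eta$ draws.

Otherwise, let the non-dissenters of each group be a class. Members of a class have identical records. Call a set of at most $A$ classes bad if its records form a witness. A collection of classes that meets all bad sets, together with the dissenters, meets every witness of at most $A$ agents. By Lemma \ref{lem:small}, the collection has at least $\eta N$ agents. Lemma \ref{lem:birthday} gives a witness in $C(AH)^{1-1/A}/\eta$ draws. Both numbers are $O(A^2H^{1-1/A}/\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound in (b)]
Let $S$ be a list of $s=\lceil C_1H\eps^{-1}\ln(1/\eps)\rceil$ draws, where $C_1$ is a large absolute constant. Call $S$ \emph{good} if both of the following hold.
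\begin{enumerate}
\item[(G1)] Every partition crossed by at most $\eps s/8$ draws is crossed by fewer than $\eps N/2$ agents.
\item[(G2)] For every set $U$ of objects, if at most $\eps s/64$ draws receive an object in $U$, then at most $\eps s/16$ draws are endowed with an object in $U$.
\end{enumerate}

\begin{claim}
$S$ is good with probability at least $0.95$.
\end{claim}

For (G1) I use sample compression \citep{LW}. Suppose that a partition violates (G1). Let $I$ index a spanning forest of its non-crossing draws, so $|I|<H$. The components of this forest, with isolated objects as singletons, form a finer partition that is crossed by the same draws. So they also violate (G1). Now fix $I$ and the draws that it indexes, and suppose that their components are crossed by at least $\eps N/2$ agents. The other draws number at least $s/2$, and each crosses independently with probability at least $\eps/2$. A union bound over $I$ shows that (G1) fails with probability at most $(3s/H)^H\exp(-\eps s/32)$.

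For (G2), fix $U$. By market clearing, both counts are binomial with the same mean. If the mean is at least $\eps s/32$, apply the lower tail bound to the first count. Otherwise apply the upper tail bound to the second. So (G2) fails with probability at most $2^H\exp(-\eps s/256)$. The claim follows for large $C_1$.

Put $R=\lceil32\kappa\rceil$ and $k=4R+2$. Since $\kappa>1$, we have $k\le134\kappa$. Since $\ln(1+y)\ge y/(1+y)$, we have $A/R\le A/\kappa\le1+\eps A$. The fraction in Lemma \ref{lem:ckr} is therefore at most $\eps/32$.

\begin{claim}\label{cl:round}
Let $S$ be good, and let $S'$ omit at most $\eps s/64$ of its draws. With probability at least $0.95$, $S'$ and a fresh batch of $C\sqrt{AH}/\eps$ draws together contain a witness of at most $k$ draws.
\end{claim}

Let $U$ be the set of objects that no draw of $S'$ receives. By (G2), at most $\eps s/16$ draws have their endowment in $U$. Let $X$ be the multigraph on the objects outside $U$ whose edges are the draws of $S'$ with endowment outside $U$.

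Suppose that a ball of radius $2R$ in $X$ has more than $A$ objects. Each is received by a draw of $S'$, so two distinct ones are received by draws of the same type. These two draws and a path of at most $4R$ edges form a witness.

Otherwise, partition $X$ by Lemma \ref{lem:ckr}, and make each object of $U$ a singleton cell. A draw of $S$ that crosses is omitted, or endowed in $U$, or a crossing edge of $X$. There are at most $(\frac1{64}+\frac1{16}+\frac1{32})\eps s<\eps s/8$ of these. By (G1), fewer than $\eps N/2$ agents cross. By Lemma \ref{lem:partition}, there are then at least $\eps N/2$ dissenters, in at most $AH$ groups. By Lemma \ref{lem:collision}, with probability at least $0.95$ the batch has two draws of one type that receive different objects of one cell. A path of at most $4R$ edges of $X$ joins these objects. This proves the claim.

Apply Claim \ref{cl:round} in $J=\lceil\sqrt{H/A}\rceil$ rounds. Each round uses a fresh batch and omits the draws of $S$ used by earlier witnesses. This is allowed, since $Jk\le268\sqrt{AH}\le\eps s/64$ for large $C_1$. The total number of draws is $s_1=O(H\eps^{-1}\ln(1/\eps))$. Given a good $S$, the expected number of failed rounds is at most $J/20$. So with probability at least $0.85$ overall, the $s_1$ draws contain at least $J/2$ disjoint witnesses of at most $k$ draws each.

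Thin all $s_1$ draws with $q=\min\{1,(6/J)^{1/k}\}$. Given these witnesses, one survives with probability at least $1-\exp(-3)>0.95$. Hence $\lceil10qs_1\rceil$ draws contain a witness with probability at least $0.7$. Finally, $k\ge\ln A$ gives
\[
q\le6(A/H)^{1/(2k)}\le CH^{-1/(268\kappa)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in (c)]
Make draws one at a time, and partition the objects into the components of the draws so far. While at least $\eps N/2$ agents cross, the next draw merges two cells with probability at least $\eps/2$. There are fewer than $H$ merges. So by Markov's inequality, after $\lceil20H/\eps\rceil$ draws, fewer than $\eps N/2$ agents cross with probability at least $0.9$. By Lemmas \ref{lem:partition} and \ref{lem:collision}, another $C\sqrt{AH}/\eps$ draws then complete a witness with probability at least $0.95$. Since $H\le2A$, the total is $O(\sqrt{AH}/\eps)$.
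\end{proof}

\section{Proof of Theorem \ref{thm:T} and related results}\label{app:T}

\begin{prop}\label{prop:T}
Let $L\ge1$ be an integer, and let $G$ be a signed graph with girth greater than $2L+1$. Let $H\ge(3L+2)|V|+1$ and $N\ge10L|E|$. There are random T-economies $\Ec_0,\Ec_1$ with $N$ agents such that $\Ec_0$ is rationalizable, $\delta(\Ec_1)\ge fL/N$, and for every $q$ their $q$-samples are within total variation distance $L|E|t_L\theta^L$. Both have one type, only swaps and non-traders, and payments in $\{-1,0,1\}$.
\end{prop}
\begin{proof}
Take objects $(v,j)$ for $v\in V$ and \emph{levels} $j=0,\dots,3L+1$, and one spare object. Everyone has $\omega_a=2$. An \emph{admissible} economy has the following swaps over each edge $\alpha=(u,v)$.
\begin{itemize}
\item If $\sigma_\alpha=0$, there is a swap without payment between $(u,j)$ and $(v,j)$ for every level $j$.
\item If $\sigma_\alpha=1$, there is a bijection $\pi_\alpha:\{0,\dots,3L\}\to\{1,\dots,3L+1\}$ with $\pi_\alpha(j)=j+1$ for $j\notin[L,2L]$. For each $j\le3L$ there is a swap between $(u,j)$ and $(v,\pi_\alpha(j))$. The agent who receives the second object pays $1$, and the other pays $-1$.
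\end{itemize}
These swaps use at most $2(3L+2)|E|\le10L|E|$ agents. The remaining agents are non-traders who hold the spare object. The objects are named by a uniformly random injection into $\{1,\dots,H\}$.

In $\Ec_0$, let $\pi_\alpha(j)=j+1$ for all $j$. The prices $p(v,j)=j$ satisfy \eqref{eq:P}, so $\Ec_0$ is rationalizable.

In $\Ec_1$, let $\pi_\alpha(L)=2L+1$, and let $\pi_\alpha(j)=j$ for $L<j\le2L$. Each of the levels $L+1,\dots,2L$ is then a separate copy of $G$. If fewer than $f$ agents of a copy are barred, some odd cycle in it carries no barred agent. The swaps on this cycle form two directed trading cycles, one in each direction. Their total payments are odd and opposite, so one total is positive. The members of that trading cycle block under every profile: they make the same trades among themselves and share the money saved. Hence $\delta(\Ec_1)\ge fL/N$.

A \emph{switch} exchanges the values of one $\pi_\alpha$ at two points of $[L,2L]$. At most $L|E|$ switches lead from $\Ec_0$ to $\Ec_1$ through admissible economies. By the triangle inequality, the following claim completes the proof.

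\begin{claim}
If admissible economies $\Ec$ and $\Ec'$ differ by one switch, their $q$-samples are within total variation distance $t_L\theta^L$.
\end{claim}

Let the switch be over $\alpha=(u,v)$. Say that $\Ec$ joins $(u,j_1)$ to $(v,k_1)$ and $(u,j_2)$ to $(v,k_2)$, while $\Ec'$ joins $(u,j_1)$ to $(v,k_2)$ and $(u,j_2)$ to $(v,k_1)$. Index each trader by an edge of $G$, the level at the edge's first endpoint, and a direction. The two economies then have the same set of agents.

Let $T$ be the union of the paths in $G$ that start at $v$, avoid $\alpha$, and have at most $L$ edges. By the girth assumption, $T$ is a tree and does not contain $u$. It contains every edge other than $\alpha$ at each of its vertices of depth less than $L$.

The swaps over any edge of $G$ form a matching, which covers levels $1,\dots,3L$ at both endpoints. Each swap either changes the level by at most one or has both levels in $[L,2L+1]$. So a path of fewer than $L$ swaps from $(v,k_1)$ or $(v,k_2)$ stays within levels $1,\dots,3L$. Following swaps from these two objects thus gives two copies $T_1,T_2$ of $T$. They are vertex-disjoint, by the matching property and induction on depth. They are the same in $\Ec$ and $\Ec'$, since they use no swap over $\alpha$.

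Let $S$ be the random set of sampled agents. Call an edge of $T$ \emph{touched} if $S$ contains one of the four agents on its two copies. Let $K$ be the component of $v$ formed by the touched edges. Define $S'$ from $S$ by exchanging, for each edge of $K$ and each direction, the membership of the two corresponding agents in $T_1$ and $T_2$. This preserves the set of touched edges, so $S\mapsto S'$ is an involution. It also preserves $|S|$. Hence $S'$ has the same law as $S$.

Let $\psi$ be the permutation of objects that exchanges the two copies of each vertex of $K$. Suppose that $K$ has no vertex of depth $L$. Then $\psi$ turns the records of $S$ in $\Ec$ into the records of $S'$ in $\Ec'$. There are three kinds of agents to check.
\begin{enumerate}
\item For agents on the copies of edges of $K$, this is the definition of $S'$.
\item For the four agents in the switch, $\psi$ exchanges $(v,k_1)$ and $(v,k_2)$ and fixes $(u,j_1)$ and $(u,j_2)$. This is exactly the switch.
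\item Any other agent with an object moved by $\psi$ lies on a copy of an untouched edge of $T$, and is in neither $S$ nor $S'$. All remaining agents keep their records and their membership.
\end{enumerate}
Payments also agree, since they depend only on the edge of $G$ and the direction.

Given $S$, a uniformly random naming composed with $\psi$ is again uniformly random. So the two $q$-samples can be coupled to coincide unless $K$ reaches depth $L$. That requires a path of $L$ touched edges from $v$, which has probability at most $t_L\theta^L$.
\end{proof}

The remaining proofs use one choice of graph. Fix $\ell\ge1$, and set
\begin{equation}\label{eq:choice}
L=\Big\lfloor\frac{\ell}{4}\log_2H\Big\rfloor,\qquad n=\Big\lfloor\frac{H}{10\ell L}\Big\rfloor,\qquad G=G(n,\ell).
\end{equation}
For large $H$, we have $n\ge8$, and the girth is at least $(1-o(1))\ell\log_2H>2L+1$. Lemma \ref{lem:graph} also gives $H/10\le L|E|\le3H/20$. In particular $(3L+2)|V|+1\le H$, so Proposition \ref{prop:T} applies.

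\begin{proof}[Proof of Theorem \ref{thm:T}]
For the lower bound, use \eqref{eq:choice} with $\ell=1$, and let $N=\lfloor L|E|/(40\eps)\rfloor$. Since $\eps\le1/400$, we have $N\ge10L|E|$. Also $N\ge H/(800\eps)$ and $\delta(\Ec_1)\ge fL/N\ge\eps$. Suppose that $q=s/N\le2^{-11}$. By Lemma \ref{lem:bern}, the rejection probabilities differ by at most
\[
2L|E|t_L\theta^L\le H(8q)^L\le H2^{-8L}\le256/H .
\]
This is below $1/3$ for large $H$. Hence $s_T\ge2^{-11}H/(800\eps)$.

For the upper bound, the price test never rejects a rationalizable economy, by Tai's theorem. Suppose that $\delta\ge\eps$, and fix any $p\in\mathbb R^H$. Under the profile $v_i=p$, a coalition of agents who satisfy \eqref{eq:P} already has total utility $\sum(p(e_a)+\omega_a)$. It cannot obtain more on its own, so it does not block. Thus every $p$ violates \eqref{eq:P} for at least $\eps N$ agents.

Make draws one at a time. While their equations have a solution, the next draw violates a chosen solution with probability at least $\eps$. Such a draw empties the affine space of solutions or lowers its dimension. A nonempty solution space has dimension at least one, since a constant can be added to $p$. So at most $H$ such draws are needed, and the expected time to rejection is at most $H/\eps$. Markov's inequality completes the proof.
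\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:99}]
Choose $\ell$ with $(1-(1-\bar q)^4)^\ell\le2^{-9}$. Let $\eps=1/(400\ell)$, and take $G$ from \eqref{eq:choice}. For every $q\le\bar q$, Lemma \ref{lem:graph} gives
\[
t_L\theta^L\le6\cdot2^{-8L/\ell}=O(H^{-2}).
\]
With transfers, apply Proposition \ref{prop:T} with $N=10L|E|$. Without transfers, apply Proposition \ref{prop:NT} with $g=L$ and $N=4|E|B$. In both cases $H\le N\le3H$ and $\delta(\Ec_1)\ge f/(10|E|)\ge\eps$, and the $q$-samples are within total variation distance $O(1/H)$. Lemma \ref{lem:bern} gives the result.
\end{proof}

\end{document}
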